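# Optimal Posterior Rates and the Necessary Depth of Dependent Quantile Pyramids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile pyramids fit many quantile regression (QR) curves at once and obtain a likelihood by interpolating between them. We determine how accurate the resulting posterior can be and how many curves it needs. With $n$ observations, $K-1$ equally spaced quantile levels, $d$ covariates and $\alpha$-smooth curves, the best posterior contraction rate for the curves is
$$K^{-2}+(nK)^{-\alpha/(3\alpha+d)}+n^{-\alpha/(2\alpha+d)}.$$
The optimum is taken over all priors whose posteriors estimate the conditional density as well as $K$ cells permit. The middle term comes from the jumps of the interpolated density. Because of it, the minimax rate requires order $n^{\alpha/(2\alpha+d)}$ quantiles, the square of the number needed to approximate the truth. For two constructions based on Gaussian processes, we prove without any side condition that this number is necessary and sufficient.

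## 1 Introduction

### *1.1 Quantile Regression with Pyramids*

Quantile regression, introduced by Koenker & Bassett (1978), describes how each part of a response distribution moves with covariates. An $\alpha$-smooth QR curve in $d$ covariates can be estimated at the minimax rate $n^{-\alpha/(2\alpha+d)}$ (Chaudhuri 1991). Syring & Martin (2023) give rates for a Gibbs posterior for one such curve.

A fully Bayesian analysis needs a model for the whole conditional distribution. Tokdar & Kadane (2012) and Yang & Tokdar (2017) built such models for linear QR. The quantile pyramid of Hjort & Walker (2009) places the prior directly on a tree of quantiles, and Rodrigues et al. (2019) applied it to linear QR. An & MacEachern (2023) let every split in the tree be a stochastic process in the covariate. Their dependent quantile pyramid (DQP) gives nonlinear curves that never cross. They prove that the process exists, and for applications they suggest a small set of quantiles, such as the quartiles or deciles.

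### *1.2 Interpolated likelihoods*

A finite pyramid divides the response space into $K$ cells and interpolates within them. Its density jumps at each fitted quantile. A closely related likelihood is used by Feng et al. (2015), who study its limit as the grid is refined at a fixed sample size. Hjort & Walker (2009) and Rodrigues et al. (2019) prove consistency when the depth grows slowly enough. We know of no earlier contraction rate for the QR curves of a DQP.

Linear interpolation approximates a smooth quantile function within $K^{-2}$. One might therefore expect $n^{\alpha/(4\alpha+2d)}$ quantiles to suffice for the minimax rate. However, fitting a jump to a smooth truth is an irregular problem. For a single split point it leads to cube-root asymptotics (Kim & Pollard 1990, Banerjee & McKeague 2007, Song et al. 2016). A pyramid has a growing number of shrinking jumps, each along a curve, and the prior is free to tie them together.

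The general theory of posterior rates does not say what the best prior can do here. Kleijn & van der Vaart (2006) give upper bounds under misspecification. Castillo (2008) gives lower bounds for specified priors. Hoffmann et al. (2015) treat all priors, but their lower bound concerns how fast the posterior mass outside a ball can vanish.

### *1.3 Our contribution*

We prove three results.

1. Between the range of $K$ where interpolation error dominates and the range where the minimax rate does, no prior improves on $(nK)^{-\alpha/(3\alpha+d)}$ for the QR curves while also estimating the conditional density adequately (Theorem 1). This includes the piecewise-normal likelihood with unknown trend and scale.
2. The bound is sharp. It gives the optimal rate for every $K$, with no logarithmic gap (Theorem 2).
3. DQPs driven by suitable Gaussian processes attain the minimax rate, simultaneously for all quantiles, if and only if $K\gtrsim n^{\alpha/(2\alpha+d)}$ (Theorem 3). Infinite pyramids are included.

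The main new tool is a comparison of posterior odds under two sampling distributions that makes no assumption on the prior.

Section 2 describes the model and the priors. Section 3 states the results, and Section 4 discusses them.

## 2 Dependent Quantile Pyramids

The data $\mathcal D_n$ are $n$ independent copies of $(X,Y)$. The covariate $X$ is uniform on $[0,1]^d$, and the response space $\mathcal Y$ is $(0,1)$ or $\mathbb R$. The true conditional quantile function is $Q^0_x(\tau)$, with density $f^0(y\mid x)$. Expectations are taken under the truth. Put $\tau_j=j/K$ and
$$r=n^{-\alpha/(2\alpha+d)},\qquad s=(nK)^{-\alpha/(3\alpha+d)},\qquad \rho=K^{-2}+s+r .$$
These quantities satisfy
$$nr^2=r^{-d/\alpha},\qquad nKs^3=s^{-d/\alpha},\qquad s/r=(Kr)^{-\alpha/(3\alpha+d)}. \tag{1}$$

### *2.1 Finite pyramids*

**Definition 1.** Let $K\ge2$. Let $f(y\mid x)$ be a positive conditional density on $\mathcal Y$, whose $\tau_j$-quantiles $q_j(x)$ divide $\mathcal Y$ into $K$ cells. We call $f$ a *$K$-cell density* if there are functions $a$ and $b$ such that
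$$\partial_y\log f(y\mid x)=a(x)+b(x)y$$
inside every cell. If $\mathcal Y=(0,1)$ and $a=b=0$, we call it a *$K$-cell pyramid*.

A $K$-cell pyramid has a piecewise linear quantile function $Q_x$. Its density on cell $j$ is $1/(K\Delta_j)$, where $\Delta_j=q_j-q_{j-1}$. The mapping $\mu_x+\sigma_x\Phi^{-1}(Q_x)$ of An & MacEachern (2023) turns it into a $K$-cell density on $\mathbb R$, with $a=\mu_x/\sigma_x^2$ and $b=-1/\sigma_x^2$.

A prior is any probability measure on these densities. It may depend on $n$, $K$ and $\alpha$. We write
$$u_j(x)=q_j(x)-Q_x^0(\tau_j)$$
for the error in the $j$th curve.

### *2.2 True distributions*

Fix $\alpha>0$, $L\ge2$, and an integer $\beta\ge2$ with $\beta>\alpha/d$.

**Definition 2.** The class $\mathcal Q$ consists of the conditional quantile functions with $Q_x(0)=0$ and $Q_x(1)=1$ that have $\beta+1$ continuous derivatives in $\tau$ and satisfy
$$\partial_\tau Q_x(\tau)\ge1/L,\qquad \|x\mapsto\partial_\tau^kQ_x(\tau)\|_{C^\alpha}\le L\quad(0\le k\le\beta+1,\ 0\le\tau\le1).$$

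The lower bound uses a much smaller family. Let $f_*$ be a smooth positive density on $\mathcal Y$ with quantile function $Q_*$. Assume that $\log f_*$ is not a polynomial of degree at most two on $(Q_*(3/8),Q_*(5/8))$. Student $t$ and logistic densities qualify.

Fix a smooth $\psi:[0,1]\to[0,1]$ that vanishes outside $[1/4,3/4]$ and equals one on $[1/3,2/3]$. For a small fixed $L_0>0$, let $\mathcal Q_*$ be the family
$$Q_x(\tau)=Q_*(\tau)+\theta(x)\psi(\tau),\qquad\|\theta\|_{C^\alpha}\le L_0. \tag{2}$$
When working with $\mathcal Q$ we take $Q_*(\tau)=(3\tau+\tau^2)/4$, so that $\mathcal Q_*\subset\mathcal Q$.

### *2.3 Gaussian process constructions*

Let $Z_{m,i}$ be independent copies of a continuous Gaussian process $Z$ on $[0,1]^d$ with mean zero and variance one. We assume that for every $R$ there is a $C_R$ with
$$P(\|Z-z\|_\infty<\epsilon)\ge\exp(-C_R\epsilon^{-d/\alpha})\qquad(\epsilon>0,\ \|z\|_{C^\alpha}\le R). \tag{3}$$

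The Matérn process of smoothness $\alpha$ satisfies (3). For $z=0$ this is Lemma 3 of van der Vaart & van Zanten (2011). Mollifying a general $z$ at scale $\epsilon^{1/\alpha}$ approximates it within $O(\epsilon)$ by a function whose squared norm in the reproducing kernel space $H^{\alpha+d/2}$ is $O(\epsilon^{-d/\alpha})$. The Cameron–Martin inequality then gives (3). The exponential correlation function is the case $\alpha=1/2$.

#### 2.3.1 The canonical DQP

Suppose $\alpha<d$ and fix $\gamma\in(\alpha/d,1]$. Take a dyadic pyramid with $M\le\infty$ levels, so that $K=2^M$. At level $m$, split the $i$th interval in the proportion
$$V_{m,i}(x)=G_m^{-1}\{\Phi(Z_{m,i}(x))\},$$
where $G_m$ is the beta$(4^{\gamma m},4^{\gamma m})$ distribution function. This is the martingale construction of An & MacEachern (2023) with $c_m=2^m4^{\gamma m}$.

#### 2.3.2 The logistic DQP

The second construction is available for every $\alpha$. For $m\ge0$, let $e_{m,i}$, $i\le\beta2^m$, list the functions
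$$(2^m\tau-l)^k\,1\{l\le2^m\tau<l+1\},\qquad 0\le l<2^m,\quad 0\le k<\beta .$$
Set
$$W(x,\tau)=\sum_{m,i}2^{-\beta m}Z_{m,i}(x)e_{m,i}(\tau),\qquad q_j(x)=\frac{\int_0^{\tau_j}e^{W(x,\tau)}d\tau}{\int_0^1e^{W(x,\tau)}d\tau}.$$
This is a general DQP with one level and $K-1$ splits. For $K=\infty$, the last formula defines every quantile. The logistic transformation of a Gaussian process into a quantile function follows Tokdar & Kadane (2012).

## 3 Theoretical Results

Appendix A lists the notation, including the loss functions. Appendix B contains the proofs.

### *3.1 A Lower Bound for Every Prior*

Suppose a posterior can distinguish $f_*$ from a version whose central quantiles are shifted by $t$. We construct a third distribution that cannot be told apart from $f_*$, but under which the likelihood favors the shifted quantiles even more than it does when they are true. The posterior must then make a mistake. Chatterjee (2019) uses undetectable perturbations in a related way, to bound fluctuations from below.

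The first lemma passes from likelihoods to posteriors. Write $\varphi(z)=e^z-1-z$.

**Lemma 1.** *Let $P$ and $\tilde P$ be distributions of one observation, with densities, at total variation distance $\pi>0$. Let $A_0$ and $A_1$ be sets of positive conditional densities. Suppose that for some $v\ge0$ and $g>0$,*
$$\int\varphi\Big(\log\frac f{f_*}\Big)\,d|\tilde P-P|\le v\quad(f\in A_0\cup A_1),$$
$$\int\log\frac{f'}{f}\,d(\tilde P-P)\ge g\quad(f\in A_0,\ f'\in A_1).$$
*Then, for every prior, the event $E=\{\Pi(A_1\mid\mathcal D_n)>\Pi(A_0\mid\mathcal D_n)\}$ satisfies*
$$\tilde P^n(E)\ge P^n(E)-\frac4{n\pi}-\frac{16(1+nv)}{ng}.$$

The second lemma constructs the perturbation at a single value of $x$. Only the center of the distribution is involved. Let $J=[Q_*(1/8),Q_*(7/8)]$, and call $j$ *central* if $\tau_j\in[1/8,7/8]$. For a number $\theta\in[0,t]$, let $f_\theta$ be the density with quantile function $Q_*+\theta\psi$. Taking $f_\theta$ as the truth, measure the error of a $K$-cell density by
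$$\Lambda_\theta=\frac{\mathrm{KL}_J+\bar u}{t}+(1+KH_J)\sqrt p,\qquad p=\frac{\#\{j\text{ central}:|u_j|>t/4\}}K. \tag{4}$$
Here $\bar u=K^{-1}\sum_{j\text{ central}}|u_j|$, and $\mathrm{KL}_J$ and $H_J$ are the Kullback–Leibler and Hellinger errors on $J$.

**Lemma 2.** *Fix $B$. Suppose $K^{-2}\le t$ and $Kt$ is sufficiently small. There is a function $\kappa$ with $|\kappa|\lesssim1$ and $\int\kappa=0$, supported on a subset of $J\cap(Q_*(1/3),\infty)$ of length at most $Kt$, with the following property. Let $f$ be a $K$-cell density with $|a|+|b|\le B$, and put $\xi=\log(f/f_*)$. Then for $\theta,\theta'\in[0,t]$,*
$$\int_J\varphi(\xi)\,dy\lesssim t(\Lambda_\theta+t), \tag{5}$$
$$\Big|\int\xi\,(f_{\theta'}-f_*)\,dy\Big|\lesssim t^2(1+\Lambda_\theta), \tag{6}$$
*and for $\theta\in\{0,t\}$,*
$$\Big|\int\xi\kappa\,dy-\theta\Big|\lesssim t(\Lambda_\theta+Kt). \tag{7}$$

By (6), actually shifting the quantiles changes the expected log likelihood ratio by $O(t^2)$. By (7), adding $s\kappa$ to the true density changes it by about $st$. The second effect is larger when $t\ll s$. Applying this on small cubes in the covariate space gives the lower bound.

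**Theorem 1.** *For every $B\ge1$ there is a $c\in(0,1)$ with the following property. Let $\mathcal G(Q^0)$ be the set of $K$-cell densities that satisfy $\sup_x(|a|+|b|)\le B$, $\mathrm{KL}_J\le cs$, and at least one of*

*(a) $\sup_x\max_{j\ \mathrm{central}}|u_j(x)|\le cs$;*

*(b) $\int\bar u(x)\,dx\le cs$ and $H_J\le B/K$.*

*If $K^{-2}\le cs$ and $Ks\le c$, then every prior on $K$-cell densities satisfies*
$$\inf_{Q^0\in\mathcal Q_*}E\,\Pi\{\mathcal G(Q^0)\mid\mathcal D_n\}\le4/5 .$$

Up to constants, the range of $K$ is
$$n^{\alpha/(5\alpha+2d)}\lesssim K\lesssim n^{\alpha/(2\alpha+d)} .$$
The condition $\mathrm{KL}_J\le cs$ asks only for a density estimate that is accurate to order $\sqrt s$. Under this mild requirement, case (a) rules out uniform accuracy $o(s)$ for the specified curves. Case (b) rules out even average accuracy $o(s)$ when the density is estimated to order $1/K$.

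### *3.2 The Optimal Rate*

A matching upper bound needs the mean and variance of the interpolated log likelihood ratio. For $Q\in\mathcal Q$, let $f_Q^K$ be the $K$-cell pyramid with $q_j(x)=Q_x(\tau_j)$.

**Lemma 3.** *For $Q,Q^0\in\mathcal Q$, put $\zeta=\log(f_Q^K/f_{Q^0}^K)$ and $D^2=\int K\sum_{j=1}^K(u_j-u_{j-1})^2dx$. Then $|\zeta|\lesssim1$,*
$$-C(D^2+DK^{-2})\le E\zeta\le-cD^2+CDK^{-2},\qquad E\zeta^2\lesssim D^2+D/K .$$

The term $D/K$ is due to the jumps. The next lemma controls the size of $\mathcal Q$.

**Lemma 4.** *For $Q\in\mathcal Q$, each of $\partial_\tau Q$ and $\log\partial_\tau Q$ has a uniformly convergent expansion $\sum_{m,i}2^{-\beta m}z_{m,i}(x)e_{m,i}(\tau)$ for $\tau\in[0,1)$, with $\|z_{m,i}\|_{C^\alpha}\lesssim1$. The $\epsilon$-entropy of $\{\partial_\tau Q:Q\in\mathcal Q\}$ in the supremum norm is $O(\epsilon^{-d/\alpha})$.*

Together with Theorem 1, these lemmas determine the optimal rate. We state the upper bound in a strong norm and the lower bound in a weak one.

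**Theorem 2.** *(i) There are a constant $C$ and priors $\Pi_{n,K}$ on $K$-cell pyramids such that, as $n\to\infty$ and uniformly in $K\ge2$,*
$$\inf_{Q^0\in\mathcal Q}E\,\Pi_{n,K}\big\{\|Q-Q^0\|_{2,\infty}\le C\rho,\ \ \mathrm{KL}\le C(K^{-2}+r^2)\mid\mathcal D_n\big\}\to1 .$$

*(ii) For every $B\ge1$ there is a $c>0$ such that, for all large $n$, all $K\ge2$ and every prior on $K$-cell pyramids,*
$$\inf_{Q^0\in\mathcal Q}E\,\Pi\big\{\|Q-Q^0\|_1\le c\rho,\ \ \mathrm{KL}\le B(K^{-2}+r^2)\mid\mathcal D_n\big\}\le4/5 .$$

The order $K^{-2}+r^2$ is the best possible for $\mathrm{KL}$. Indeed, $f_*$ is at Hellinger distance $\gtrsim1/K$ from every step function with $K$ pieces, and $\sqrt{\mathrm{KL}}\gtrsim\|Q-Q^0\|_1$, whose minimax order is $r$.

For example, let $d=1$ and $\alpha=2$. With $K\asymp n^{1/5}$, the interpolation error already matches the minimax rate $n^{-2/5}$. The optimal posterior rate is nevertheless only $n^{-12/35}$. It reaches $n^{-2/5}$ when $K\asymp n^{2/5}$.

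### *3.3 The Necessary Depth of a Gaussian Process Pyramid*

For the priors of Section 2.3 the conditions on the density can be verified. The conclusion then involves the QR curves alone.

**Theorem 3.** *Let $\Pi$ be the canonical DQP (with $\alpha<d$) or the logistic DQP (with any $\alpha>0$), with $K=K_n\le\infty$ cells.*

*(i) There is a $C$ such that*
$$\inf_{Q^0\in\mathcal Q}E\,\Pi\{\|Q-Q^0\|_{2,\infty}\le C(r+1/K)\mid\mathcal D_n\}\to1 .$$

*(ii) If $K_nr\to0$, there are $M_n\to\infty$ such that*
$$\limsup_n\inf_{Q^0\in\mathcal Q}E\,\Pi\{\|Q-Q^0\|_1\le M_nr\mid\mathcal D_n\}\le4/5 .$$

*Hence the posterior contracts at the minimax rate uniformly over $\mathcal Q$ if and only if $\liminf_n K_n\,n^{-\alpha/(2\alpha+d)}>0$.*

For the canonical DQP, the required depth is $\frac{\alpha}{2\alpha+d}\log_2n-O(1)$. Further levels do no harm, and the infinite pyramid is minimax.

## 4 Discussion

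The number of quantiles in a pyramid affects the accuracy of the specified curves themselves. It should grow with the sample size, and much faster than approximation error suggests.

The obstruction is a property of the interpolation scheme. Piecewise polynomial interpolation of degree $\beta$ approximates $\partial_\tau Q$ within $O(K^{-\beta})$. With that likelihood and large $K$, Lemma 4 and criterion (T) in Appendix B show that a uniform prior on an $r$-net has rate $r+K^{-\beta}$. About $r^{-1/\beta}$ quantiles then suffice.

Our results assume equally spaced levels, and the upper bounds assume that $\alpha$ is known. We do not know whether the conditions on the density can be removed from Theorems 1 and 2 for arbitrary priors. We also leave open whether a canonical DQP with independent splits can be minimax when $\alpha\ge d$.

## Appendix A

- $\|\cdot\|_{C^\alpha}$ := the Hölder norm on $[0,1]^d$.
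- $\|Q-Q^0\|_1$ := $\iint|Q_x(\tau)-Q^0_x(\tau)|\,d\tau\,dx$.
- $\|Q-Q^0\|_{2,\infty}$ := $\{\int\sup_\tau|Q_x(\tau)-Q^0_x(\tau)|^2dx\}^{1/2}$.
- $\mathrm{KL}$ := $\iint f^0\log(f^0/f)\,dy\,dx$.
- $H^2=H^2(f,f^0)$ := $\iint(\sqrt f-\sqrt{f^0})^2dy\,dx$.
- $\mathrm{KL}_J$ := $\int\!\int_Jf^0\varphi(\log(f/f^0))\,dy\,dx$.
- $H_J^2$ := $\int\!\int_J(\sqrt f-\sqrt{f^0})^2dy\,dx$. We have $H_J^2\le\mathrm{KL}_J\le\mathrm{KL}$.
- When $x$ is held fixed, as in Lemma 2, the integrals over $x$ are omitted.
- $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ involve constants that depend only on the fixed quantities of Section 2 and on $B$. They never depend on $n$, $K$, $t$, the truth within its class, or the arbitrary prior in Theorems 1 and 2.

## Appendix B

**Proof of Lemma 1.** The claim is immediate if $A_0$ or $A_1$ has prior mass zero, so assume otherwise. Put $\xi_f=\log(f/f_*)$, $\nu=(P-\tilde P)_+/\pi$ and $\tilde\nu=(\tilde P-P)_+/\pi$.

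We couple the two samples. Draw $N\sim\mathrm{Bin}(n,\pi)$, and give both samples the same $n-N$ points from the normalized measure $P\wedge\tilde P$. Complete the first sample with $N$ points $S_1,\dots,S_N$ from $\nu$, and the second with $N$ points from $\tilde\nu$. Up to ordering, the samples have laws $P^n$ and $\tilde P^n$.

Condition on $N$ and the common points. Let $\mu_i$ be the prior restricted to $A_i$ and multiplied by $\exp(\sum\xi_f)$, summed over the common points. Define
$$I_i=\int e^{\sum_l\xi_f(S_l)}d\mu_i(f),\qquad \bar I_i=\int e^{N\nu\xi_f}d\mu_i(f),\qquad R_i=\log(I_i/\bar I_i).$$
The means $\nu\xi_f$ are uniformly bounded because $|z|\le1+e\varphi(z)$. The posterior odds of $A_1$ to $A_0$ in the first sample are $I_1/I_0$.

Now $e^{R_i}$ is an average over $f$ of $\exp\sum_l\{\xi_f(S_l)-\nu\xi_f\}$, with weights that do not depend on the $S_l$. Jensen's inequality gives $ER_i\ge0$. Moreover,
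$$\log\nu e^{\xi_f}-\nu\xi_f\le\nu\varphi(\xi_f)\le v/\pi,$$
so $Ee^{R_i}\le e^{Nv/\pi}$. It follows that
$$E|R_i|\le2ER_i^+\le2\log(1+Ee^{R_i})\le2+2Nv/\pi .$$
Removing the conditioning gives $E|R_i|\le2+2nv$. The same bound holds for the corresponding variables $\tilde R_i$ in the second sample.

By hypothesis,
$$\inf_{A_1}(\tilde\nu-\nu)\xi_f-\sup_{A_0}(\tilde\nu-\nu)\xi_f\ge g/\pi .$$
The log odds in the second sample therefore exceed those in the first by at least
$$Ng/\pi-|R_0|-|R_1|-|\tilde R_0|-|\tilde R_1| .$$
Chebyshev's inequality gives $P(N<n\pi/2)\le4/(n\pi)$. By Markov's inequality, the sum of the four remainders exceeds $ng/2$ with probability at most $16(1+nv)/(ng)$. Outside these two events the odds do not decrease. ∎

**Proof of Lemma 2.** Write $\Lambda=\Lambda_\theta$, $y_j=Q_*(\tau_j)$ and $\ell=(\log f_*)'$. Since $1/K\le Kt$, we may assume that $K$ is large.

The function $\ell$ is not affine on $(Q_*(3/8),Q_*(5/8))$. Hence there is a smooth $w$, compactly supported in that interval, with
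$$\int w=\int yw=0,\qquad\int w\ell=1 .$$
Put $w_j=w(y_j)$ and
$$\kappa=3\sum_jw_j\big(1_{y_j+[4t/3,\,5t/3]}-1_{y_j+[t/3,\,2t/3]}\big).$$
This function has the stated size, integral and support.

The density $f_\theta$ is smooth in $(\theta,y)$ and equals $f_*$ outside $[Q_*(1/4),Q_*(3/4)]$. Thus $g_\theta=f_\theta/f_*-1$ and its derivative in $y$ are $O(t)$.

*Proof of (5).* The identity
$$\varphi(z+z')=e^{z'}\varphi(z)+(e^{z'}-1)z+\varphi(z')$$
gives $\varphi(z+z')\lesssim\varphi(z)+z'^2$ for $|z'|\le1$. Take $z=\log(f/f_\theta)$ and $z'=\log(f_\theta/f_*)$. Then $\int_J\varphi(\xi)\lesssim\mathrm{KL}_J+t^2$, which implies (5).

*Proof of (6).* We have
$$\int\xi(f_{\theta'}-f_*)=\int g_{\theta'}(f-f_*)-\int\varphi(\xi)g_{\theta'}f_* .$$
The last integral is controlled by (5). With $Q$ the quantile function of $f$, it remains to show that
$$\Big|\int_0^1\{g_{\theta'}(Q(\tau))-g_{\theta'}(Q_*(\tau))\}\,d\tau\Big|\lesssim t(\bar u+t+K^{-2}).$$

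Let $v_j=q_j-y_j$, so that $|v_j|\le|u_j|+t$, and fix a small constant $c_1$. Suppose $|v_j|>c_1$ for some $\tau_j\in[1/7,6/7]$. By monotonicity, a fixed proportion of the central indices then have $|v_j|>c_1/2$. In that case $\bar u+t\gtrsim1$ and the bound is trivial.

Otherwise, the cells of both $Q$ and $Q_*$ with $\tau_j\le1/5$ or $\tau_{j-1}\ge4/5$ miss the support of $g_{\theta'}$, and all other cells lie in $J$. On each of the latter cells the log density has a bounded derivative. The quantile function therefore differs from its chord by at most a constant times the squared cell width. This gives
$$|Q-Q_*|\lesssim|v_{j-1}|+|v_j|+K^{-2}\quad\text{on }[\tau_{j-1},\tau_j].$$
Summing over cells and using $|g'_{\theta'}|\lesssim t$ proves the bound.

*Proof of (7).* Let $\langle\cdot\rangle$ denote the average over $z\in[t/3,2t/3]$. Put $y_j^-=y_j+z$ and $y_j^+=y_j+z+t$. Then
$$\int\xi\kappa=t\langle\Sigma\rangle,\qquad\Sigma=\sum_jw_j\{\xi(y_j^+)-\xi(y_j^-)\}.$$
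We first show that, for any set $S$ of indices with $\tau_j\in[1/3,2/3]$,
$$\Big\langle\sum_{j\in S}|\xi(y_j^\pm)|\Big\rangle\lesssim\sqrt{|S|/K}\,(1+KH_J)+\Lambda+t. \tag{8}$$

Where $|\xi|>1$ we have $|\xi|\le e\varphi(\xi)$. The points $y_j^\pm$ range over disjoint intervals of length $t/3$, so these terms contribute $O(\Lambda+t)$ by (5).

Next suppose $|\xi(y)|\le1$ at $y=y_j^\pm$. Near $y$, the density on the cell containing $y$ is bounded, and that cell has mass $1/K$. The cell therefore contains an interval $I$ of length $c_2/K$ with endpoint $y$, where $c_2$ is a small constant. On $I$ the function $\xi$ varies by $O(1/K)$, and so
$$\xi(y)^2\lesssim K\int_I(\sqrt f-\sqrt{f_*})^2+K^{-2}.$$
For a fixed sign, the intervals for different $j$ are disjoint and lie in $J$. The sum of these squares is thus
$$O\{K(H_J^2+t^2)+1/K\}=O\{(1+KH_J)^2/K\}.$$
The Cauchy–Schwarz inequality completes (8).

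Call $j$ *good* if $|u_j|\le t/4$ and $|u_{j+1}|\le t/4$. At most $2pK$ indices with $w_j\ne0$ are not good. By (4) and (8), the values of $\xi$ attached to these indices and their successors contribute $O(\Lambda+t)$ on average.

Let $\theta=0$. For good $j$, both $y_j^-$ and $y_j^+$ lie in $(q_j,q_{j+1})$, so $\xi(y_j^+)-\xi(y_j^-)=O(t)$. Hence $\langle\Sigma\rangle=O(\Lambda+Kt)$.

Let $\theta=t$. Summation by parts gives
$$\Sigma=\sum_jw_j\{\xi(y_j^+)-\xi(y_{j+1}^-)\}+\sum_j(w_{j-1}-w_j)\xi(y_j^-).$$
Since $|w_{j-1}-w_j|\lesssim1/K$, (8) bounds the average of the second sum by $O(1/K+H_J+\Lambda+t)$. This is $O(\Lambda+Kt)$, because $H_J\le\sqrt{\mathrm{KL}_J}\le\Lambda+t$.

For good $j$, it is now $y_j^+$ and $y_{j+1}^-$ that lie in $(q_j,q_{j+1})$. Therefore
$$\xi(y_j^+)-\xi(y_{j+1}^-)=\int_{y_j}^{y_{j+1}}(\ell-a-by)\,dy+O(t).$$
Including these integrals for the remaining indices changes the total by $O(p)$. The average of the first sum is then
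$$\int w(\ell-a-by)\,dy+O(\Lambda+Kt)=1+O(\Lambda+Kt).$$
This proves (7). ∎

**Proof of Theorem 1.** We choose small constants $\delta$ and $\eta\le1/20$, and then $c\le\delta/4$ small in terms of both. Implied constants do not depend on these three numbers. Put $t=\delta s$. Then $K^{-2}\le t$ and $Kt\le c$, so Lemma 2 applies.

*Step 1: localization.* We use a hypercube of alternatives, as in Assouad's method. Divide $[0,1]^d$ into cubes $\mathcal C_k$ of side $h=1/\lceil s^{-1/\alpha}\rceil$. By (1),
$$nh^dKs^3\asymp1 .$$
Let $\chi_k$ be rescaled copies of one smooth bump with values in $[0,1]$. Each is supported inside $\mathcal C_k$ and equals one on the concentric cube $\mathcal C_k'$ of side $h/2$.

For a binary vector $\omega$, put $\theta_\omega=t\sum_k\omega_k\chi_k$. Its Hölder norm is $O(\delta)$, so (2) defines a truth $Q^\omega\in\mathcal Q_*$, with law $P_\omega$. For $i=0,1$, let $A_{k,i}$ be the set of $K$-cell densities with $\sup_x(|a|+|b|)\le B$ and
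$$\int_{\mathcal C_k}\Lambda_{it\chi_k(x)}(x)\,dx\le\eta h^d .$$

Let $f\in\mathcal G(Q^\omega)$. In case (a), $p(x)=0$. In case (b), use $p(x)\le4\bar u(x)/t$ and the Cauchy–Schwarz inequality. In both cases,
$$\int\Lambda_{\theta_\omega(x)}(x)\,dx\le2c/\delta+(1+B)\sqrt{4c/\delta}\le\eta^2 .$$
Hence $f\in A_{k,\omega_k}$ for a proportion at least $1-\eta$ of the cubes.

*Step 2: one cube.* Fix $k$, and let $\omega$ and $\omega'$ differ only in that $\omega_k=0$ and $\omega'_k=1$. Define $\tilde P$ by adding $s\,1_{\mathcal C_k'}(x)\kappa(y)$ to the density of $P_\omega$. This is a probability distribution, since $s$ is small and $f_*$ is bounded below on $J$. We have
$$n\chi^2(\tilde P,P_\omega)\lesssim nh^ds^2Kt\asymp\delta .$$
By Pinsker's inequality, $\tilde P^n$ and $P_\omega^n$ are within $O(\sqrt\delta)$ in total variation.

Apply Lemma 1 with $P=P_{\omega'}$ and $A_i=A_{k,i}$. The measure $|\tilde P-P|$ is supported on $\mathcal C_k\times J$ and has density $O(s)$. By (5), we may take
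$$v\lesssim sth^d(\eta+t).$$
Write $\tilde P-P=(\tilde P-P_\omega)-(P_{\omega'}-P_\omega)$. Use (7) for the first part and (6) for the second. For $f\in A_0$ and $f'\in A_1$, this gives
$$\int\log\frac{f'}f\,d(\tilde P-P)\ge sth^d\{2^{-d}-C(\eta+c)\}-Ct^2h^d\ge2^{-d-1}sth^d=:g .$$
In particular, $A_0$ and $A_1$ are disjoint. Also $ng\asymp\delta/(Ks)\ge\delta/c$.

The event $\{X\in\mathcal C_k',\,Y\le Q_*(1/3)\}$ has the same probability under $\tilde P$ and $P_\omega$. Its probability under $P_{\omega'}$ is smaller by an amount of order $th^d$. So $n\pi\gtrsim nth^d\ge ng$. Lemma 1 and the total variation bound now give
$$P_\omega^n(E)\ge P_{\omega'}^n(E)-C(\sqrt\delta+\eta+c/\delta)\ge P_{\omega'}^n(E)-1/25 .$$

On $E$ the posterior mass of $A_0$ is at most $1/2$, and off $E$ the same is true of $A_1$. Therefore
$$E_\omega\Pi(A_{k,0}\mid\mathcal D_n)+E_{\omega'}\Pi(A_{k,1}\mid\mathcal D_n)\le2-\tfrac12\{P_\omega^n(E)+P_{\omega'}^n(E^c)\}\le1.52 .$$

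*Step 3: averaging.* By Step 2, the average of $E_\omega\Pi(A_{k,\omega_k}\mid\mathcal D_n)$ over $k$ and $\omega$ is at most $0.76$. By Step 1, the average of $E_\omega\Pi\{\mathcal G(Q^\omega)\mid\mathcal D_n\}$ over $\omega$ is then at most $0.76/(1-\eta)\le4/5$. ∎

**Proof of Lemma 3.** Both densities take values in $[1/L,L]$, so $\zeta$ is bounded. It suffices to prove the other bounds at a fixed $x$ and integrate. At a fixed $x$, we have $U:=\max_j|u_j|\le D$.

*The mean.* Let $P_j=F^0(q_j)-F^0(q_{j-1})$, where $F^0$ is the true distribution function. For an interval $(y,y')$ on which $f^0$ has average $\bar f$, put
$$R(y,y')=\int_y^{y'}f^0\log(f^0/\bar f),$$
and let $\mathcal R(q)=\sum_jR(q_{j-1},q_j)$. Direct calculation gives
$$E\zeta=-\sum_jP_j\log(KP_j)-\{\mathcal R(q)-\mathcal R(q^0)\}.$$

Since $KP_j\in[L^{-2},L^2]$, the sum is of the same order as $K\sum_j(v_j-v_{j-1})^2$, where $v_j=F^0(q_j)-\tau_j$. Write $v_j=m_ju_j$ with $m_j=\int_0^1f^0(q_j^0+\lambda u_j)\,d\lambda$. Then $m_j\in[1/L,L]$ and $|m_j-m_{j-1}|\lesssim1/K$. Hence
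$$K\sum_j(v_j-v_{j-1})^2\lesssim D^2+U^2\lesssim D^2 .$$
The same argument applied to $u_j=v_j/m_j$ gives the reverse inequality. So the sum is of order $D^2$.

Next, $f^0$ has two bounded derivatives. With $\Delta=y'-y$, this gives
$$\partial_{y'}R=f^0(y')\log\frac{f^0(y')}{\bar f}-f^0(y')+\bar f=\frac{\{(f^0)'(y')\}^2}{8f^0(y')}\Delta^2+O(\Delta^3).$$
The same expansion at $y$ holds for $-\partial_yR$. Along the segment from $q^0$ to $q$, we have $\Delta_j\lesssim1/K$ and $|\Delta_{j+1}-\Delta_j|\lesssim K^{-2}$. The leading terms from adjacent cells therefore cancel, leaving $\partial\mathcal R/\partial q_j=O(K^{-3})$. Thus $|\mathcal R(q)-\mathcal R(q^0)|\lesssim UK^{-2}$, which proves both bounds on $E\zeta$.

*The second moment.* Let $j(y)$ and $j_0(y)$ index the cells that contain $y$ under $Q$ and $Q^0$. Then
$$\zeta(y)=\log(\Delta^0_{j(y)}/\Delta_{j(y)})+\log(\Delta^0_{j_0(y)}/\Delta^0_{j(y)}).$$
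The first term is $O(K|u_j-u_{j-1}|)$ on cell $j$, so its mean square is $O(D^2)$. The second term is $O(|j-j_0|/K)=O(U+1/K)$. It vanishes outside a set of length at most $\min(1,KU)$, so its mean square is $O(U^2+U/K)$. ∎

**Proof of Lemma 4.** Let $g$ be either function. Its $\tau$-derivatives up to order $\beta$ have bounded $C^\alpha$ norms in $x$. On each dyadic interval of length $2^{-m}$, let $T_mg$ be the Taylor polynomial of $g$ in $\tau$, of degree $\beta-1$, at the left endpoint. Put $T_{-1}g=0$. Then $T_mg\to g$ uniformly.

On the $l$th interval, the coefficient of $(2^m\tau-l)^k$ in $T_mg-T_{m-1}g$ is
$$\frac{2^{-mk}}{k!}\,\partial_\tau^k(g-T_{m-1}g)(x,l2^{-m}).$$
By Taylor's formula with integral remainder, its $C^\alpha$ norm is $O(2^{-\beta m})$. This gives the expansion.

A $C^\alpha$ ball of radius $R$ has $\epsilon$-entropy $O\{(R/\epsilon)^{d/\alpha}\}$ in the supremum norm (van der Vaart & Wellner 1996, Theorem 2.7.1). Choose $\lambda>0$ with $(\beta-\lambda)d/\alpha>1$, and cover each $z_{m,i}$ at radius $\epsilon2^{(\beta-\lambda)m}$. The total error is $O(\epsilon)$. The total entropy is at most
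$$C\sum_m2^m\big(\epsilon2^{(\beta-\lambda)m}\big)^{-d/\alpha}\lesssim\epsilon^{-d/\alpha}.\qquad∎$$

**Proof of Theorem 2.** *(i)* We use a prior on a net, as in Ghosal et al. (2000). By Lemma 4, there is a finite set $\mathcal N\subset\mathcal Q$ with $\log|\mathcal N|\lesssim\rho^{-d/\alpha}$ whose $\tau$-derivatives form a $\rho$-net. Draw $Q$ uniformly from $\mathcal N$ and let $\Pi_{n,K}$ be the law of $f_Q^K$.

Put $\Gamma=n\rho^3/(\rho+1/K)$. Since $\rho\ge\max(r,s)$, (1) gives
$$2\Gamma\ge\min(n\rho^2,nK\rho^3)\ge\min(r^{-d/\alpha},s^{-d/\alpha})\ge\rho^{-d/\alpha}.$$
So $\Gamma\to\infty$ uniformly in $K$, and $\log|\mathcal N|\lesssim\Gamma\le n\rho^2$.

Some point of $\mathcal N$ has $D\le\rho$. By Lemma 3, Bernstein's inequality and $K^{-2}\le\rho$, its log likelihood ratio $\sum_i\zeta(X_i,Y_i)$ exceeds $-Cn\rho^2$ with probability at least $1-e^{-c\Gamma}$.

Now take a point with $D>M\rho$, where $M$ is a large constant. Then $E\zeta\le-cD^2/2$. Its log likelihood ratio exceeds $-cnD^2/4$ with probability at most
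$$\exp\{-c'nD^3/(D+1/K)\}\le\exp(-c'M^2\Gamma).$$
Take a union bound over $\mathcal N$. With probability tending to one, the posterior mass of $\{D>M\rho\}$ is at most $|\mathcal N|\exp\{(C-cM^2/4)n\rho^2\}$, which tends to zero.

On $\{D\le M\rho\}$, the interpolated quantile function is within $D+O(K^{-2})\lesssim\rho$ of $Q^0$ in $\|\cdot\|_{2,\infty}$. Also
$$\mathrm{KL}=O(K^{-2})-E\zeta\lesssim K^{-2}+\rho^2\lesssim K^{-2}+r^2,$$
because $s\le\max(r,1/K)$ by (1).

*(ii)* We begin with two elementary bounds. First, $Q_*''=1/2$, so every $K$-cell pyramid satisfies
$$\|Q-Q_*\|_1\gtrsim K^{-2}. \tag{9}$$

Second, take the hypercube from the proof of Theorem 1 with $t=\delta r$ and $h\asymp r^{1/\alpha}$. Its $n$-sample divergences are $O(\delta^2h^{-d})$. By the Varshamov–Gilbert bound, it contains $\exp(ch^{-d})$ points at mutual $\|\cdot\|_1$-distance $\gtrsim\delta r$. For small $\delta$ and large $n$, Fano's inequality shows that any randomized estimator has error $\gtrsim r$ with probability at least $1/2$ at one of these points (Tsybakov 2009, Chapter 2). A posterior draw is such an estimator.

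These two bounds prove (ii) whenever $\rho\lesssim K^{-2}+r$. Let $c_0$ be the constant of Theorem 1 for $2B$, and let $c_1$ be small. If $Ks>c_0$, then $s\lesssim r$ by (1). If $K^{-2}>c_1s$, then $s\lesssim K^{-2}$. So we may assume that $Ks\le c_0$ and $K^{-2}\le c_1s$.

In this case $r\le s\le1/K$ and $\rho\le3s$. The mean absolute value of a linear function on an interval is comparable to the sum of its absolute values at the endpoints. Hence
$$\int\bar u\,dx\lesssim\|Q-Q^0\|_1+K^{-2}. \tag{10}$$
On the event in (ii), we also have $H^2\le\mathrm{KL}\le2BK^{-2}\le2Bc_1s$. For small $c$ and $c_1$, this event is therefore contained in case (b) of $\mathcal G(Q^0)$. Theorem 1 completes the proof. ∎

**Proof of Theorem 3.** We use two standard results.

**(S)** Let $\mathbf Z$ be a centered Gaussian element of a separable Banach space, with $P(\|\mathbf Z\|<\delta)\ge e^{-A}$ for some $A\ge1$. Outside an event of probability at most $e^{-4A}$, $\mathbf Z$ lies in a union of $e^{CA}$ balls of radius $3\delta$, where $C$ is absolute (van der Vaart & van Zanten 2008, Theorem 2.1).

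**(T)** Let $n\epsilon^2\to\infty$. Suppose the prior gives mass at least $e^{-n\epsilon^2}$ to densities for which the first two moments of $\log(f^0/f)$ are at most $\epsilon^2$. Consider a set covered by one set of prior mass at most $e^{-4n\epsilon^2}$ together with $e^{Cn\epsilon^2}$ sets whose convex hulls are at Hellinger distance at least $M\epsilon$ from $f^0$. If $M$ is large in terms of $C$, its expected posterior mass tends to zero, uniformly in $f^0$. This follows from Lemma 8.1 and the proof of Theorem 2.1 in Ghosal et al. (2000), using the tests for convex sets in Appendix D of Ghosal & van der Vaart (2017).

For the logistic DQP, set $\gamma=\beta$. For arrays $z=(z_{m,i})$ of continuous functions, define
$$\|z\|=\sum_m2^{-\gamma m}\max_i\|z_{m,i}\|_\infty .$$
The expected maximum at level $m$ is $O(\sqrt{m+1})$. So $\mathbf Z=(Z_{m,i})$ is a Gaussian element of the resulting separable Banach space.

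*Step 1: continuity of the construction.* We claim that at every $x$, the pyramids generated by arrays $z$ and $z'$ satisfy
$$\sup_\tau|Q_x-Q'_x|\le\Big\{\sum_j\big(\sqrt{\Delta_j}-\sqrt{\Delta'_j}\big)^2\Big\}^{1/2}\lesssim\|z-z'\|. \tag{11}$$
For $K=\infty$, the bound on the left side follows by taking limits. The first inequality is the bound of total variation by Hellinger distance. For the logistic DQP, the second follows from $\|W-W'\|_\infty\le\beta\|z-z'\|$.

For the canonical DQP, put $a_m=4^{\gamma m}$. The angle $\vartheta=\arcsin\sqrt{V_{m,i}}$ has density proportional to $\sin^{2a_m-1}(2\vartheta)$. The second derivative of its negative logarithm is at least $4a_m$. The monotone map from $N(0,1)$ to such a law has Lipschitz constant at most $(4a_m)^{-1/2}$ (Caffarelli 2000). So $\vartheta$ and $V_{m,i}$ are $2^{-\gamma m}$-Lipschitz functions of $z_{m,i}(x)$.

Changing level $m$ alone moves the vector $(\sqrt{\Delta_j})_j$ by at most the largest change of an angle at that level. Summing over levels gives (11). We also obtain $|V_{m,i}-1/2|\le2^{-\gamma m}|z_{m,i}|$. The infinite pyramid is therefore bi-Lipschitz in $\tau$ and has a density.

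*Step 2: prior mass.* Every $Q^0\in\mathcal Q$ is generated, with $K=\infty$, by an array $z^0$ with $\|z^0_{m,i}\|_{C^\alpha}\lesssim1$. For the logistic DQP this is Lemma 4.

For the canonical DQP, the true proportions $V^0_{m,i}$ lie in a fixed compact subset of $(0,1)$. The quantity $V^0_{m,i}-1/2$ is a second difference of $Q^0$ divided by a first difference, up to a constant factor. Hence $2^{\gamma m}(V^0_{m,i}-1/2)$ has $C^\alpha$ norm $O(2^{(\gamma-1)m})=O(1)$.

Under the prior, $2^{\gamma m}(V_{m,i}-1/2)$ has density proportional to $(1-4v^2/a_m)^{a_m-1}$. These densities converge, locally uniformly with all derivatives, to a normal density. Thus $z^0_{m,i}=\Phi^{-1}\{G_m(V^0_{m,i})\}$ has bounded $C^\alpha$ norm for all large $m$. For the finitely many other levels, use the smoothness of $\Phi^{-1}\circ G_m$ on compact subsets of $(0,1)$.

Choose $\lambda>0$ with $(\gamma-\lambda)d/\alpha>1$. Apply (3) to each process at level $m$, with radius proportional to $\eta2^{(\gamma-\lambda)m}$. Independence and the summation in Lemma 4 give
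$$P(\|\mathbf Z-z^0\|<\eta)\ge\exp(-C\eta^{-d/\alpha})\qquad(\eta>0). \tag{12}$$
The same bound holds with $z^0$ replaced by zero.

Suppose $\|z-z^0\|<r$ and $n$ is large. Then every cell width is within a factor $e^{Cr}$ of its true value. In the canonical case this holds at every level, by summing the bounds
$$|\log(V/V^0)|+\big|\log\{(1-V)/(1-V^0)\}\big|\lesssim2^{-\gamma m}\|z_{m,i}-z^0_{m,i}\|_\infty .$$
Since $Q^0$ has a bounded second derivative, both $\log(\partial_\tau Q/\partial_\tau Q^0)$ and $Q-Q^0$ are $O(r+1/K)$. As $\log f^0$ is Lipschitz in $y$, it follows that $\|\log(f/f^0)\|_\infty\lesssim r+1/K$. By (1) and (12), the prior mass condition in (T) holds for $\epsilon=C_0(r+1/K)$ with $C_0$ large.

Put $\delta=(r+1/K)/(48L)$, and increase $C_0$ if necessary. By (S) and (12), all but $e^{-4n\epsilon^2}$ of the prior mass is covered by $e^{Cn\epsilon^2}$ sets, which we call *pieces*. By (11), they can be chosen so that within a piece the two distances between pyramids in (11) are at most $\delta$, at every $x$.

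*Step 3: proof of (i).* Suppose a piece contains a pyramid $Q^1$ with $\|Q^1-Q^0\|_{2,\infty}>M\epsilon$. Fix $x$ and let $U(x)=\sup_\tau|Q^1_x-Q^0_x|$. Say that $Q_x^1(\tau)=Q^0_x(\tau)-U(x)$; the other sign is symmetric.

At $y=Q^1_x(\tau)+\delta$, every distribution function in the piece is at least $\tau$, and so is every mixture of them. If $U(x)>\delta$, the true distribution function at $y$ is at most $\tau-(U(x)-\delta)/L$. The Hellinger distance at $x$ is therefore at least $(U(x)-\delta)_+/L$. Integrating over $x$ shows that the convex hull is at distance at least $(M\epsilon-\delta)/L$ from $f^0$. Now apply (T).

*Step 4: the density.* Suppose $K\le1/r$, so that $\epsilon\asymp1/K$ and $\delta\le1/(24LK)$. Let $f^1$ belong to a piece, and let $\bar f$ be any mixture of members of that piece. We show that at every $x$,
$$H^2(f^1,f^0)\lesssim H^2(\bar f,f^0)+K^{-2}. \tag{13}$$

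Call a cell of $f^1$ *narrow* if $\Delta_j^1<4\delta$, and suppose there are $\nu K$ narrow cells. The union of their $\delta$-neighborhoods has $\bar f$-mass at least $\nu$. Its $f^0$-mass is at most $6\delta\nu KL\le\nu/4$. So $H^2(\bar f,f^0)\ge\nu/4$, while the narrow cells contribute at most $5\nu/4$ to $H^2(f^1,f^0)$.

For any other cell, let $I_j$ be its middle half. For every $f$ in the piece, $I_j$ lies in the $j$th cell of $f$, and $\Delta_j\ge2\delta$. Therefore
$$\sum_j\int_{I_j}(\sqrt f-\sqrt{f^1})^2=\sum_j\frac{\big(\sqrt{\Delta_j}-\sqrt{\Delta_j^1}\big)^2}{2K\Delta_j}\le\frac{\delta}{4K}\le K^{-2}.$$
By convexity, the same bound holds with $\bar f$ in place of $f$. Moreover,
$$\int_{\text{cell }j}(\sqrt{f^1}-\sqrt{f^0})^2\lesssim\int_{I_j}(\sqrt{f^1}-\sqrt{f^0})^2+\Delta_j^1K^{-2}.$$
If $\Delta_j^1\le4L/K$, this holds because $\sqrt{f^0}$ varies by $O(1/K)$ on the cell. Otherwise $f^1\le f^0/4$ there, and the integrand lies between $1/(4L)$ and $L$. The triangle inequality now gives (13).

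Integrate (13) over $x$ and apply (T). For some constant $B$, the posterior concentrates on $\{H\le B/K\}$, uniformly over $\mathcal Q$. Every $K$-cell pyramid has $f\ge1/K$. The inequality $\mathrm{KL}\lesssim H^2(1+\log\|f^0/f\|_\infty)$ (Ghosal & van der Vaart 2017, Appendix B) therefore gives $\mathrm{KL}\lesssim K^{-2}\log K$ on this set.

*Step 5: proof of (ii).* If $Kr\to0$, then $Ks\to0$ and $s/r\to\infty$ by (1). Fix a small constant $c_1$.

Consider first those $n$ for which $K^{-2}\log K\le c_1s$. By (10) and Step 4, the set
$$\{\|Q-Q^0\|_1\le c_1s,\ H\le B/K\}$$
lies in $\mathcal G(Q^0)$. Theorem 1 gives the conclusion with $M_n=c_1s/r$.

For the remaining $n$, we have $K^{-2}\log K>c_1s\ge c_1r$, so eventually $K\le r^{-2/3}$. Then (1) gives
$$\frac{K^{-2}}r\ge\frac{c_1s}{r\log K}\ge\frac{c_1r^{-\alpha/(9\alpha+3d)}}{\log(1/r)}\to\infty .$$
By (9), the conclusion holds with $M_n$ a small multiple of $K^{-2}/r$.

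The last assertion of the theorem follows from (i), and from (ii) applied along subsequences. ∎
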